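# The Cost of Vertical Federated Feature Screening with Pooled U-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coarse-to-fine screening saves encrypted communication in Vertical Federated Learning (VFL) by testing features in groups. We determine how much can be saved with *pooled U-statistics of order $D$*, whose kernels involve at most $D$ cases and are sums over features. Suppose that at most $m$ of $p$ bounded features have a distance-based signal of at least $\theta$, and that each remaining feature is independent of the label. Suppose also that there are $n_1\gtrsim\theta^{-1}\log p$ cases and at least as many controls. For fixed even $D$, the optimal number of decrypted bits is $p/(n_1\theta)^D$, up to factors polylogarithmic in $mn_1$, whenever this quantity is at least $m$. The lower bound permits unlimited adaptive reuse of the sample and any number of controls, and it holds even if only half of the irrelevant features must be discarded. For a single round it extends to arbitrary kernels, up to logarithmic factors. When $\log p$ and $1/\theta$ are powers of $n_1$ and $m=p^{o(1)}$, we obtain the exact trade-off between the order of pooled statistics and the exponent of their cost. In that regime every fixed order costs $p^{1-o(1)}$ bits.

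## 1 Introduction

In VFL, an active party holds the labels and a passive party holds the features. When positive labels (*cases*) are rare and the dimension $p$ is large, decrypting even one statistic per feature is expensive. Yin et al. [19] therefore proposed Vertical Federated Feature Screening (VFS). It subsamples the negative labels (*controls*), tests groups of $s_0$ features with one generalized U-statistic each, and refines the groups that pass. Its advertised cost is $O(p/s_0+s_0)$ decryptions, which is of order $\sqrt p$ at best.

This count is meaningful only if true features survive the group tests. The theorems in [19] give the null distribution of a group statistic and the consistency of the final one-by-one stage, but they do not say how large $s_0$ may be. The framework also admits any kernel, so the failure of one kernel would settle little. The basic question is how many U-statistics sure screening needs when each may be designed in the light of all earlier answers.

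Adaptivity is the main difficulty. A procedure that requests $\sqrt p$ statistics from $\mathrm{polylog}(p)$ cases can isolate individual observations and read whole columns. Its later statistics need not be close to their population values, so a power calculation does not apply. We make three contributions.

**Lower bound under unlimited adaptivity.** For pooled statistics of order $D\le n_1\theta$, discarding half of the irrelevant features requires $p\{D/(Cn_1\theta)\}^D$ bits. As a consequence, when $p$ is superpolynomial in the number of retained observations, any procedure based on within-group Euclidean distances or inner products must test $p^{1-o(1)}$ groups. This includes VFS with distance covariance.

**Matching model-free algorithm.** For bounded features, with each irrelevant feature independent of the label, a coarse-to-fine algorithm attains the bound for every even $D$. The losses are a factor $C^D$, logarithmic factors and an additive $m$. Dependence among features is unrestricted.

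**Arbitrary kernels.** A second argument removes the pooling assumption for a single round, and for several rounds that each use new cases. We do not resolve the remaining situation, in which non-pooled kernels are applied adaptively to the same cases.

## 2 Related works

**Model-free screening.** Marginal screening computes one utility for each feature, from the original methods [8, 14] to recent ones [7]. Huang et al. [10] developed the rare event tests behind VFS. Zhu et al. [20] showed that Euclidean distance covariance loses sensitivity to nonlinear dependence in high dimension. These works analyze given statistics, whereas our lower bounds range over all adaptive choices from a class.

**Adaptive sensing and sketching.** Adaptive linear measurements of a fixed vector are studied in [2, 11, 15]. Here the statistic attached to each feature may change with every request, and modular arithmetic is allowed. Our algorithm borrows random signs from CountSketch [6]. It also borrows, from Valiant [18], the idea of amplifying a signal by products before aggregating.

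**Communication complexity.** For $D=1$, each case can be treated as a separate machine, and bounds of our type are known from Shamir [16] and Braverman et al. [5]. These are the closest earlier results. Their proofs need each message to depend on one machine, which already fails for pairwise kernels. For $D\ge2$ one meets bounded-collusion [12] and number-on-forehead communication. There, the best randomized lower bound for set disjointness that we know of has order $\sqrt p$ [17]. To our knowledge, no near-linear screening bound was known for any $D\ge2$.

Our adaptive proof uses the staircase argument and the Hellinger inequality of Bar-Yossef et al. [4]. The new step embeds screening into that argument by expressing a relevant feature as an alternating sum of almost irrelevant ones. Related signed identities appear in local correction of polynomials [1]. Our proof for arbitrary kernels adapts a counting idea of Babai et al. [3].

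**Low-degree and statistical query bounds.** Up to $C^D$, the gain $(n_1\theta/D)^D$ is the squared norm of the degree-$D$ likelihood ratio of one feature in our hard example [13]. That norm describes polynomials chosen before the data are seen. Statistical query bounds [9] allow adaptivity but also allow adversarial errors in the answers. Our answers are exact functions of the sample.

## 3 Methodology

### 3.1 Notations and background

We observe $n_1$ i.i.d. cases $X_i^{(1)}\in\mathbb R^p$ and, independently, $n_0$ i.i.d. controls $X_i^{(0)}$. The sample sizes are fixed. Let $F_j^{(1)}$ and $F_j^{(0)}$ be the distribution functions of feature $j$ in the two classes. Its signal is
$$\theta_j=\int\{F_j^{(1)}(x)-F_j^{(0)}(x)\}^2\,dx .$$
This vanishes exactly when feature $j$ is independent of the label, and the distance covariance kernel of [19] has mean $4\theta_j$. We write $\mathcal F$ for the set of true features, $m$ for a bound on its size, $\theta$ for a lower bound on their signals, and
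$$\lambda=n_1\theta .$$
Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line.

**Definition 1.** A *statistic of order $D$* has the form
$$U=\sum_{I\subseteq[n_1],\ |I|\le D}h_I\big((X_i^{(1)})_{i\in I}\big)\pmod N ,$$
where the integer-valued kernels $h_I$ may depend arbitrarily on all controls. Its *cost* is $\log_2N$ bits. It is *pooled* if every kernel is a sum over features,
$$h_I=\sum_{j=1}^p h_{I,j}\big((X_{j,i}^{(1)})_{i\in I}\big).$$

The modulus represents the plaintext space. It also covers ordinary integer statistics, since an integer of absolute value below $N/2$ is determined by its residue. A VFS statistic whose kernel uses $D$ cases has this form once it is encoded in fixed point.

For each value of a random seed, a *procedure* is a decision tree. Its nodes request statistics, and its leaves specify a retained set $\hat{\mathcal F}$. It has *budget* $B$ if the costs along every path sum to at most $B$. In the lower bounds the tree may also depend on the controls. The *view* of a procedure consists of the seed, the controls and the answers. All maps are assumed measurable.

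### 3.2 Product screening algorithm

Fix an even order $D=2r$, and keep $n_1$ controls. For $A\subseteq[n_1]$ of size $q$, put $d_q(x,x')=\lfloor2q|x-x'|\rfloor$ and define the integer distance statistic
$$Z_j(A)=6q^2+\sum_{i,i'\in A}\Big\{2d_q(X^{(1)}_{j,i},X^{(0)}_{j,i'})-d_q(X^{(1)}_{j,i},X^{(1)}_{j,i'})-d_q(X^{(0)}_{j,i},X^{(0)}_{j,i'})\Big\}.$$
Choose disjoint folds $A_1,\dots,A_r$ of size $q=\lfloor n_1/r\rfloor$, and set
$$V_j=\prod_{f=1}^rZ_j(A_f),\qquad \gamma=\frac{\lambda}{9D+16\log(40m)},\qquad \delta=(2q)^D\gamma^{D/2},\qquad \Lambda=(\gamma/4)^D .$$
Expanding the product shows that every signed sum of the $V_j$ is a pooled statistic of order $D$. When $\Lambda\ge2$, also set
$$J=\lfloor\log_2\Lambda\rfloor,\qquad t=\lceil\log_2\{40m(J+1)\}\rceil,\qquad M=(J+1)(m+40tp/\Lambda).$$

**Algorithm 1** (Product screening)

*Preliminary step.* If $\Lambda<2$, send all features to Stage 2. Otherwise divide them into $\lceil p/2^J\rceil$ groups of size at most $2^J$.

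*Stage 1 (Coarse screening).* For each level $l=0,\dots,J$:

1. For each current group $G$, request $t$ sums $\sum_{j\in G}\varepsilon_jV_j$, each with new independent fair signs.
2. Let $G$ pass if one of these sums has absolute value at least $\delta$. If more than $M$ groups have passed in total, stop and return $\emptyset$.
3. If $l<J$, split each passing group into two groups of size at most $2^{J-l-1}$. If $l=J$, send the passing singletons to Stage 2.

*Stage 2 (Fine screening).* Request $Z_j([n_1])$ for each remaining feature, and retain $j$ if $Z_j([n_1])\ge n_1^3\theta$.

For $D=2$, each request is an affine combination of pooled pairwise distances, with coefficients determined by the labels. It can therefore be evaluated by paired encryption as in [19].

**Table 1:** Decrypted bits for fixed even $D\le\lambda$, under the conditions of Section 4. The symbol $\tilde O$ hides powers of $\log(mn_1)$.

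| Procedure | Cost |
|---|---|
| One-by-one screening | $O(p\log n_1)$ |
| Algorithm 1 | $\tilde O(m+p/\lambda^D)$ |
| Any pooled statistics, unlimited adaptivity | $\Omega(p/\lambda^D)$ |
| Any kernels, one round | $\Omega(p/(\lambda\log\lambda)^D)$ |

## 4 Theoretical analysis

### 4.1 The cost of pooled screening

We consider the following conditions.

(C1) **(Feature Distribution)** The features take values in $[0,1]$ and may be arbitrarily dependent.

(C2) **(Signal Separation)** For known $m\ge1$ and $0<\theta\le1/4$, the possibly empty set $\mathcal F$ has at most $m$ elements. We have $\theta_j\ge\theta$ for $j\in\mathcal F$ and $\theta_j=0$ otherwise.

(C3) **(Sample Size)** $p\ge2$, $n_0\ge n_1$ and $\lambda\ge64\log(2p)$.

Call a procedure *useful* if, for every distribution satisfying (C1) and (C2),
$$\Pr\{\mathcal F\subseteq\hat{\mathcal F}\ \text{ and }\ |\hat{\mathcal F}\setminus\mathcal F|\le p/2\}\ge0.9 .$$

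**Theorem 1 (Cost of Pooled Screening).** *Assume (C1)–(C3) and $1\le D\le\lambda$.*

*(1) Achievability: For even $D$, Algorithm 1 returns exactly $\mathcal F$ with probability at least $0.9$. It requests at most*
$$CD\log^3(mn_1)\left\{m+p\left(\frac{C(D+\log m)}{\lambda}\right)^D\right\}$$
*pooled statistics of order $D$, each costing at most $CD\log n_1$ bits.*

*(2) Lower Bound: Every useful procedure that requests pooled statistics of order $D$ has budget*
$$B\ge p\left(\frac{D}{C\lambda}\right)^D .$$

Part (1) uses only $n_1$ controls, while part (2) allows any number. Part (2) follows from an inequality that applies to any pair of feature distributions with finite $\chi^2$-divergence.

Let $F_0$ and $F_1$ be distributions on $\mathbb R$. Under $P_0$, all entries of all cases and controls are independent with law $F_0$. Under $P_j$, feature $j$ has law $F_1$ among the cases, and nothing else changes.

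**Theorem 2 (Information in Adaptive Pooled Statistics).** *Let $D\ge1$ and $\lambda_*=\max\{D,\ n_1\chi^2(F_1\|F_0)\}<\infty$. Consider a procedure with budget $B$ that requests pooled statistics of order $D$. Let $\mathrm{TV}_j$ be the total variation distance between its views under $P_j$ and $P_0$. Then*
$$\sum_{j=1}^p\mathrm{TV}_j^2\le34\,B\left(\frac{322\,\lambda_*}{D}\right)^D .$$

Thus each decrypted bit can clear only about $(C\lambda_*/D)^D$ features, however the requests are arranged.

The proof rests on an identity. A column $v$ containing signal can be coupled with nearly null columns $w_0,\dots,w_{2K}$ so that
$$\psi(v)=\psi(w_0)-\psi(w_1)+\dots+\psi(w_{2K})$$
holds simultaneously for every function $\psi$ of order $D$. One auxiliary player receives the odd steps of this chain, and another receives the even steps. Walking along the chain produces nearly null columns, while taking only the second player's steps produces $v$. A short conversation cannot distinguish these situations for most features.

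### 4.2 Arbitrary kernels and ultrahigh dimension

Euclidean distance covariance is not itself pooled, because of its square root. It is, however, a function of pooled statistics.

**Corollary 1 (Distance-Based Group Tests).** *Assume (C1)–(C3), and let $n=n_0+n_1$ be the number of observations used. Suppose a procedure adaptively chooses at most $Q$ groups of features. For each group, it sees the exact $n\times n$ Gram matrix of the observations restricted to that group. If it is useful, then*
$$Q\ge\frac{p}{C\,n\,n_1\lambda^2\log p}.$$

The Gram matrix determines distance covariance, projection covariance, all radial kernel statistics and their permutation distributions. Corollary 1 therefore covers both stages of VFS with these statistics, at unlimited numerical precision. If $\log n=o(\log p)$, then $p^{1-o(1)}$ tests are needed.

For completely general kernels, define an *$R$-round fresh-sample procedure* as follows. In each round it chooses a batch of statistics from the earlier answers. The batch is evaluated on $n_1$ new independent cases.

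**Theorem 3 (Arbitrary Kernels).** *Assume (C1)–(C3) and $1\le D\le\lambda$. Every useful $R$-round fresh-sample procedure that requests statistics of order $D$, pooled or not, has budget*
$$B\ge\frac pR\left(\frac{D}{C\lambda\log(2R\lambda)}\right)^D .$$

The case $R=1$ applies to the first round of VFS with any kernel. Suppose that round uses one $w$-bit statistic per group and is useful by itself. Then its group size satisfies $s_0\le w\{C\lambda\log(2\lambda)/D\}^D$.

**Corollary 2 (Exact Cost Exponent).** *Assume (C1) and (C2), with $n_0\ge n_1\to\infty$. Let $\log p\sim n_1^{\xi}$, $\theta=n_1^{-\kappa}$ and $m=p^{o(1)}$, where $\xi,\kappa>0$ and $\xi+\kappa<1$. Let $D\ge2$ be even with $D\log n_1/\log p\to\alpha\in[0,\infty)$. The smallest budget of a useful procedure with pooled statistics of order $D$ is*
$$p^{\,\max\{0,\ 1-\alpha(1-\xi-\kappa)\}+o(1)} .$$

In this regime, a cost of $p^{1/2+o(1)}$ first becomes possible at order $D\sim\log p/\{2(1-\xi-\kappa)\log n_1\}$. Twice that order gives cost $p^{o(1)}$.

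## 5 Conclusion

For pooled statistics, the saving from coarse-to-fine screening is governed by $n_1\theta$ and the number of cases in the kernel. Pairwise kernels save a factor of about $(n_1\theta)^2$. This can be large in practice, but it leaves the cost nearly linear in $p$ when $p$ is superpolynomial in $n_1$.

Three limitations remain. First, our lower bounds do not cover general non-pooled kernels applied adaptively to the same cases. Second, we count decrypted bits and not local computation. For $D>2$, Algorithm 1 needs more than additive operations on encrypted label pairs. Third, general secure computation and kernels fitted directly to the case features lie outside Definition 1, and may avoid these bounds.

## Appendix

Appendix A proves the three theorems, and Appendix B proves the corollaries.

## A Proofs of theorems

### A.1 Useful lemmas

**Lemma 1 (Interpolation).** *Let $f$ map subsets of $[L]$ to an abelian group. Suppose $f$ is a sum of functions, each depending on the membership of at most $D$ indices. Then for every $A\subseteq[L]$,*
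$$f(A)=\sum_{S'\subseteq A,\ |S'|\le D}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}f(S).$$

*Proof.* Without the restriction $|S'|\le D$, this is Möbius inversion. If $|S'|>D$, each summand of $f$ ignores some index of $S'$. Its contributions to the inner sum therefore cancel in pairs. □

For distributions on a finite set, write $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. We use the standard inequalities $\mathrm{TV}\le d$ and $d^2\le\mathrm{KL}$. The next lemma is from [4], up to constants.

**Lemma 2 (Hellinger Inequalities).**

*(1) If $\eta$ is a fair bit and $\Pi$ has conditional laws $P$ and $P'$ given $\eta$, then $I(\eta;\Pi)\ge d^2(P,P')/4$.*

*(2) If distributions $\Pi_{a,b}$ have the form $\Pi_{a,b}(\tau)=f_a(\tau)g_b(\tau)$ with $f_a,g_b\ge0$, then $d^2(\Pi_{a,b},\Pi_{a,b'})\le2d^2(\Pi_{a,b},\Pi_{a',b'})$.*

*Proof.* For (1), put $\bar P=(P+P')/2$. Then
$$I(\eta;\Pi)\ge\tfrac12\{d^2(P,\bar P)+d^2(P',\bar P)\}\ge\tfrac14d^2(P,P').$$
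For (2), the inequality $2\sqrt{f_af_{a'}}\le f_a+f_{a'}$ gives
$$d^2(\Pi_{a,b},\Pi_{a',b'})\ge2-\sum_\tau(f_a+f_{a'})\sqrt{g_bg_{b'}}=\tfrac12\{d^2(\Pi_{a,b},\Pi_{a,b'})+d^2(\Pi_{a',b},\Pi_{a',b'})\}.\qquad□$$

A *column* is the vector of values of one feature over the $n_1$ cases. A function of a column, with values in an abelian group, has *order $D$* if it is a sum of functions of at most $D$ entries. Put $\pi=F_0^{\otimes n_1}$.

**Lemma 3 (Alternating Chain).** *In the setting of Theorem 2, there exist an integer $K\ge1$ with $(2K)^2\le(16e^2\lambda_*/D)^D$ and jointly distributed columns $(v,w_0,\dots,w_{2K})$ such that:*

*(1) $v\sim F_1^{\otimes n_1}$ and $w_0\sim\pi$.*

*(2) Each $w_k$ has a density $\ell_k$ with respect to $\pi$, and $\mathrm E\,\ell_k(w_k)\le e^D$.*

*(3) For every realization and every $\psi$ of order $D$, $\psi(v)=\sum_{k=0}^{2K}(-1)^k\psi(w_k)$.*

*Proof.* Let $L=\lceil\sqrt{\lambda_*D}\rceil$, so that $D\le L\le2\sqrt{\lambda_*D}$. Independently draw $u\sim\pi$, $v\sim F_1^{\otimes n_1}$ and a uniform color in $[L]$ for each case. For $S\subseteq[L]$, let $w(S)$ agree with $v$ on the cases whose color lies in $S$, and with $u$ elsewhere.

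The entries of $w(S)$ are i.i.d. with law $F_0+(|S|/L)(F_1-F_0)$. For $|S|\le D$, its density $\ell_S$ therefore satisfies
$$\mathrm E\,\ell_S(w(S))=\int\ell_S^2\,d\pi=\Big\{1+\frac{|S|^2}{L^2}\chi^2(F_1\|F_0)\Big\}^{n_1}\le e^{\lambda_*D^2/L^2}\le e^D .$$

Apply Lemma 1 to $f(S)=\psi(w(S))$ with $A=[L]$. This writes $\psi(v)$ as a signed sum of values $\psi(w(S))$ with $|S|\le D$. The list of sets and signs is deterministic. The signs sum to one, as is seen by taking $f\equiv1$. We can thus arrange the list with alternating signs, beginning with the term $S=S'=\emptyset$. Let $w_0=u,w_1,\dots,w_{2K}$ be the resulting columns. Finally,
$$2K+1=\sum_{k\le D}2^k\binom Lk\le(2eL/D)^D\le(16e^2\lambda_*/D)^{D/2}.\qquad□$$

### A.2 Proof of Theorem 2

**Step 1: Splitting a chain between two players.** Given a chain from Lemma 3 and a function $\psi$ of order $D$, define for $0\le a,b\le K$
$$\mathsf A_\psi(a)=\sum_{i=1}^a\{\psi(w_{2i-1})-\psi(w_{2i-2})\},\qquad \mathsf B_\psi(b)=\psi(w_0)+\sum_{i=1}^b\{\psi(w_{2i})-\psi(w_{2i-1})\}.$$
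Telescoping and Lemma 3(3) give
$$\mathsf A_\psi(\lceil k/2\rceil)+\mathsf B_\psi(\lfloor k/2\rfloor)=\psi(w_k),\qquad \mathsf A_\psi(0)+\mathsf B_\psi(K)=\psi(v).\tag{1}$$
Write $\langle k\rangle=(\lceil k/2\rceil,\lfloor k/2\rfloor)$. These pairs form a path from $(0,0)$ to $(K,K)$, and each step changes exactly one coordinate.

**Step 2: Generating exactly null columns.** Draw a chain, a uniform index $k\in\{1,\dots,2K\}$ and a fair bit $\eta$, independently. Put
$$\omega_k=\max\{1,\ \ell_{k-1}(w_{k-1}),\ \ell_k(w_k)\}.$$
By Lemma 3(2), $\mathrm E\,\omega_k\le3e^D$ for each fixed $k$. Given the chain and $k$, declare the column *live* with probability $1/\omega_k$, independently of $\eta$. A live column takes the value $w_{k-\eta}$.

For each measurable set $A$,
$$\nu(A):=\Pr\{\text{live},\ w_{k-\eta}\in A\}\le\frac1{4K}\sum_{k=1}^{2K}\sum_{\eta=0}^1\mathrm E\,\frac{\mathbf 1\{w_{k-\eta}\in A\}}{\ell_{k-\eta}(w_{k-\eta})}\le\pi(A).$$
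A column that is not live is drawn independently from the normalization of $\pi-\nu$. The resulting column has law exactly $\pi$.

Repeat this construction independently for every feature $j$, with index $k_j$ and bit $\eta_j$. Draw the controls and the seed independently of it. The data then have law $P_0$.

**Step 3: Simulating the procedure.** Make public the seed, the controls, all chains, the set of live features and the values of the other columns. For each live $j$, Alice receives $a_j$ and Bob receives $b_j$, where $(a_j,b_j)=\langle k_j-\eta_j\rangle$.

A pooled request has the form $\sum_j\psi_j(x_j)$ modulo $N$, where $x_j$ is column $j$ and $\psi_j$ has order $D$. Using the chain of feature $j$ in the $j$-th term, Alice and Bob respectively send
$$\sum_{j\text{ live}}\mathsf A_{\psi_j}(a_j),\qquad \sum_{j\text{ live}}\mathsf B_{\psi_j}(b_j)+\sum_{j\text{ not live}}\psi_j(x_j)\pmod N .$$
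They give the sum of the two messages to the procedure and continue. By (1), this is the correct answer. The protocol is also well defined for input pairs off the path.

Let $\Pi$ be the transcript. Given the public variables, the branching numbers along any path of the protocol tree have product at most $4^B$. By induction on depth, the tree has at most $4^B$ leaves.

Let $\Xi$ consist of the public variables and all the $k_j$. The bits $\eta_j$ are independent and fair given $\Xi$. With $I_j=I(\eta_j;\Pi\mid\Xi)$, it follows that
$$\sum_jI_j\le H(\Pi\mid\Xi)\le2B\log2.\tag{2}$$

**Step 4: Moving along the path.** Fix $j$. Condition on the seed, the controls, the chain of feature $j$, and all components of $\Xi$ that belong to other features. Let $\Pi_{a,b}$ be the law of the transcript when feature $j$ is declared live and given inputs $(a,b)$. The remaining randomness consists of the bits $\eta_{j'}$ with $j'\ne j$.

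Since $k_{j'}$ is fixed, each such bit affects the input of at most one player. The two players' inputs are therefore independent. A transcript $\tau$ occurs exactly when each player's input is consistent with that player's messages in $\tau$. Hence $\Pi_{a,b}(\tau)=f_a(\tau)g_b(\tau)$ for some nonnegative $f_a$ and $g_b$.

Put $d_k=d(\Pi_{\langle k-1\rangle},\Pi_{\langle k\rangle})$. Under the conditioning, the event that $k_j=k$ and $j$ is live has probability $1/(2K\omega_k)$. Lemma 2(1) gives
$$I_j\ge\frac1{8K}\,\mathrm E\sum_{k=1}^{2K}\frac{d_k^2}{\omega_k}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\mathrm E\sum_kd_k\Big)^2\le\Big(\mathrm E\sum_k\frac{d_k^2}{\omega_k}\Big)\Big(\mathrm E\sum_k\omega_k\Big)\le48K^2e^DI_j.\tag{3}$$

**Step 5: Leaving the path.** By (1), inputs $(0,0)$ produce the answers for $x_j=w_0$, and inputs $(0,K)$ produce those for $x_j=v$. The other columns are i.i.d. with law $\pi$ and independent of the chain of $j$. After averaging over the conditioning, these two inputs thus produce the views under $P_0$ and $P_j$. Convexity of total variation, Lemma 2(2) and the triangle inequality yield
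$$\mathrm{TV}_j\le\mathrm E\,d(\Pi_{0,0},\Pi_{0,K})\le\sqrt2\,\mathrm E\,d(\Pi_{0,0},\Pi_{K,K})\le\sqrt2\,\mathrm E\sum_kd_k .$$
Combining this with (2), (3) and the bound on $K$ gives
$$\sum_j\mathrm{TV}_j^2\le192(\log2)K^2e^DB\le34B\,(16e^3\lambda_*/D)^D .$$
Since $16e^3<322$, the theorem follows. □

### A.3 Proof of Theorem 1

**Part (2).** Take $F_0=\mathrm{Bernoulli}(1/2)$ and $F_1=\mathrm{Bernoulli}(1/2+\sqrt\theta)$. We call this the *binary model*. All of $P_0,\dots,P_p$ satisfy (C1) and (C2), and $\chi^2(F_1\|F_0)=4\theta$, so $\lambda_*=4\lambda$.

A useful procedure has $P_j(j\in\hat{\mathcal F})\ge0.9$ for every $j$. Under $P_0$, it has $\mathrm E|\hat{\mathcal F}|\le0.55p$. Consequently,
$$\frac1p\sum_j\mathrm{TV}_j\ge0.35.\tag{4}$$
Thus $\sum_j\mathrm{TV}_j^2\ge0.35^2p$, and Theorem 2 proves part (2).

**Part (1).** Define elements of $L^2[0,1]$ by
$$\phi_{j,i}(x)=\mathbf 1\{X^{(1)}_{j,i}\le x\}-\mathbf 1\{X^{(0)}_{j,i}\le x\}.$$
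They are i.i.d. in $i$, with $\|\phi_{j,i}\|\le1$ and $\|\mathrm E\phi_{j,i}\|^2=\theta_j$. For $|A|=q$, put
$$T_j(A)=\frac1q\Big\|\sum_{i\in A}\phi_{j,i}\Big\|^2,\qquad \Delta_j(A)=\frac1{\sqrt q}\Big\|\sum_{i\in A}(\phi_{j,i}-\mathrm E\phi_{j,i})\Big\| .$$

The inner product of $\mathbf 1\{y\le\cdot\}$ and $\mathbf 1\{y'\le\cdot\}$ is $1-(y+y'+|y-y'|)/2$. Hence the double sum in $Z_j(A)$ would equal $4q^2T_j(A)$ without rounding. Rounding changes each of its $q^2$ terms by at most 2, so
$$4q^2\{1+T_j(A)\}\le Z_j(A)\le4q^2\{2+T_j(A)\}.\tag{5}$$
Also $\mathrm E\Delta_j(A)\le1$, and the bounded differences inequality gives
$$\Pr\{\Delta_j(A)\ge1+x\}\le e^{-x^2/2},\qquad x\ge0.\tag{6}$$

*Irrelevant features.* If $\theta_j=0$, the $\phi_{j,i}$ are centered. Expanding the powers gives $\mathrm ET_j(A)\le1$ and $\mathrm ET_j(A)^2\le\{q^2+2q(q-1)\}/q^2\le3$. By (5) and independence of the folds,
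$$\mathrm EV_j^2\le(2q)^{2D}11^{D/2}\le\delta^2/\Lambda.\tag{7}$$

*True features.* Fix $j\in\mathcal F$, and write $T_f=T_j(A_f)$ and $\Delta_f=\Delta_j(A_f)$. The triangle and Cauchy–Schwarz inequalities give
$$q\theta\le(\sqrt{T_f}+\Delta_f)^2\le(1+T_f)(1+\Delta_f^2).$$
By (6), $\mathrm E\exp\{(\Delta_f-1)_+^2/4\}\le2$. By independence and Markov's inequality, with probability at least $1-1/(40m)$,
$$\sum_f(1+\Delta_f^2)\le3r+2\sum_f(\Delta_f-1)_+^2\le9r+8\log(40m).$$
The arithmetic–geometric mean inequality and $qr\ge n_1/2$ now give $\prod_f(1+T_f)\ge\gamma^r$. By (5) and a union bound, all true features satisfy $V_j\ge\delta$, except with probability $1/40$.

*Stage 1.* Suppose $\Lambda\ge2$, and draw the signs in advance for every group of the full splitting tree. If a group contains $j$ with $V_j\ge\delta$, then one of the two values of $\varepsilon_j$ gives its sum absolute value at least $\delta$. Such a group fails with probability at most $2^{-t}$. Hence the probability that some true feature with $V_j\ge\delta$ lies in a failing group is at most $m(J+1)2^{-t}\le1/40$.

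At each level, at most $m$ groups contain a true feature. For any other group, the random signs and (7) give
$$\mathrm E\Big(\sum_{j\in G}\varepsilon_jV_j\Big)^2\le|G|\delta^2/\Lambda,$$
whatever the dependence among features. The expected number of these groups that pass, over all levels, is at most $(J+1)tp/\Lambda$. Thus the limit $M$ is exceeded with probability at most $1/40$.

*Stage 2.* By (6), except with probability $1/40$, every feature satisfies $\Delta_j([n_1])\le1+\sqrt{2\log(40p)}$. Then (C3) implies
$$2+\Delta_j([n_1])^2\le4+4\log(40p)<\lambda/4 .$$
Irrelevant features therefore have $2+T_j([n_1])<\lambda/4$. True features have $T_j([n_1])\ge(\sqrt\lambda-\sqrt\lambda/2)^2=\lambda/4$. By (5), Stage 2 classifies every feature it receives correctly. The four failure probabilities sum to $0.1$.

*Cost.* If $\Lambda<2$, there are $p\le2p/\Lambda$ requests. Otherwise there are at most $t(\lceil p/2^J\rceil+2M)+M$. Since $\Lambda\le n_1^D$, we have $J\le D\log_2n_1$ and $t\le C\log(mn_1)$. This gives the stated count. Finally, $Z_j(A)\le12n_1^3$, so every requested integer has absolute value at most $n_1^{CD}$. □

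### A.4 Proof of Theorem 3

Use the binary model. First consider one round, with its seed, controls and history fixed. Its batch is a statistic $U$ of order $D$ with values in a product of cyclic groups. If the batch costs $B'$ bits, this product has $2^{B'}$ elements.

**Step 1: Folds with bounded likelihood ratio.** Let $L_0=\lceil C_1\lambda\log(2R\lambda)\rceil$ for a large absolute constant $C_1$, and let $L=\min\{n_1,L_0\}$. Partition the cases into $L$ folds of size at most $2n_1/L$. For a fold of size $q$, let $\ell$ be the density of $F_1^{\otimes q}$ with respect to $F_0^{\otimes q}$.

If $L=n_1$, take singleton folds, so that $\ell\le2$. Otherwise, for $x\ge1$ and with expectations under $F_0^{\otimes q}$,
$$\mathrm E(\ell-2)_+\le2^{1-x}\mathrm E\ell^x\le2^{1-x}\cosh^q(2x\sqrt\theta)\le2^{1-x}e^{2x^2q\theta}.$$
Choose $x=(\log2)/(4q\theta)$, which is at least 1 for large $C_1$. This gives
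$$\mathrm E(\ell-2)_+\le2e^{-L/(34\lambda)}\le\frac1{10RL}.$$

Let $\tilde\ell$ be the convex combination of $\min\{\ell,2\}$ and the constant 2 that integrates to one. Both $\tilde\ell$ and $2-\tilde\ell$ are densities. The total variation distance between $\tilde\ell$ and $\ell$ is $\mathrm E(\ell-2)_+$.

**Step 2: Two versions of each fold.** Construct versions 0 and 1 of every fold $g$. Independently for each pair $(j,g)$, draw a fair bit $z_{j,g}$. Draw feature $j$ of version $z_{j,g}$ from $\tilde\ell$, and feature $j$ of the other version from $2-\tilde\ell$. For $z\in\{0,1\}^L$, let $X(z)$ be the sample formed from version $z_g$ of each fold $g$. Put $\mathbf z_j=(z_{j,g})_{g\le L}$.

For every fixed $z$, the sample $X(z)$ has exactly the null law. In $X(\mathbf z_j)$, column $j$ has density $\tilde\ell$ independently on each fold, and the other columns are independent and null. Its law is therefore within $1/(10R)$, in total variation, of the case law under $P_j$.

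**Step 3: A short table.** Each kernel meets at most $D$ folds. By Lemma 1, the entire map $z\mapsto U(X(z))$ is determined by the table $W$ of its values at vectors with at most $D$ ones. This table has at most $\Gamma=(eL_0/D)^D$ entries. Since the vectors $\mathbf z_j$ are independent,
$$\sum_jI(\mathbf z_j;W)\le H(W)\le\Gamma B'.$$

Let $z'$ be uniform and independent of everything else. One fixed function maps $(\mathbf z_j,W)$ to $U(X(\mathbf z_j))$ and maps $(z',W)$ to $U(X(z'))$. The latter has the null law of $U$. By data processing, the Kullback–Leibler divergence of the former from the latter is at most $I(\mathbf z_j;W)$. Pinsker's and Jensen's inequalities give
$$\frac1p\sum_j\mathrm{TV}(P_j^U,P_0^U)\le\frac1{10R}+\sqrt{\frac{\Gamma B'}{2p}},\tag{8}$$
where $P_j^U$ denotes the law of $U$ under $P_j$.

**Step 4: Combining rounds.** For $s=0,\dots,R$, consider the experiment in which the first $s$ rounds draw their cases from $P_0$ and the others draw them from $P_j$. Consecutive experiments differ in only one round. Because the cases are fresh, the distance between their views is at most the expected one-round distance, with the history drawn under $P_0$.

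Let $B_s$ be the cost of round $s$. Along every path, $\sum_s\sqrt{B_s}\le\sqrt{RB}$. Summing (8) over rounds gives
$$\frac1p\sum_j\mathrm{TV}_j\le\frac1{10}+\sqrt{\frac{R\Gamma B}{2p}} .$$
A useful procedure satisfies (4). Hence $B\ge p/(8R\Gamma)$, which proves the theorem. □

## B Proofs of corollaries

**Corollary 1.** In the binary model, at most $nn_1$ distinct entries of a group's Gram matrix involve a case. Each is a pooled statistic of order 2 with values in $\{0,\dots,p\}$. The other entries depend only on the controls. The procedure can thus be simulated with budget $Qnn_1\log_2(p+1)$. The proof of Theorem 1(2) uses only the binary model, so it applies with $D=2$. □

**Corollary 2.** Here $\lambda=n_1^{1-\kappa}$, so (C3) and $D\le\lambda$ hold for large $n_1$. If $\alpha>0$, then $\log D\sim\xi\log n_1$, and
$$D\log(\lambda/D)=\{\alpha(1-\xi-\kappa)+o(1)\}\log p .$$
This also holds for $\alpha=0$, since $0\le D\log(\lambda/D)\le D\log n_1$.

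The factors $C^D$, $D^2\log^4(mn_1)$ and $(1+D^{-1}\log m)^D\le m$ are all $p^{o(1)}$. A useful procedure needs at least one bit, by (4). The two parts of Theorem 1 therefore give the stated exponent. □
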